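# The exact step size threshold of OGAProx for convex-concave saddle point problems with nonsmooth coupling function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which step sizes the algorithm OGAProx, applied to a *given* convex-concave coupling function $\Phi$, converges for every choice of regularisers. The coupling function may be nonsmooth in $x$ and nonlinear in both variables. The answer depends on a single number, the smallest $\ell_\tau\ge0$ for which $\Phi(x,y)+\frac1\tau\|x\|^2+\frac{\ell_\tau}2\|y\|^2$ is *jointly convex*, where $\tau$ and $\sigma$ denote the step sizes in $x$ and $y$. If $\sigma\ell_\tau<\frac23$, then the iterates converge weakly, the ergodic gap is $\mathcal O(1/K)$ and the residual of the *last iterate* is $o(1/\sqrt K)$. If $\sigma\ell_\tau>\frac23$, then suitable regularisers produce a cycle of length two. In particular, the known condition $\sigma(\tau L_{yx}^2+2L_{yy})<1$ can be relaxed to $\sigma(\tau L_{yx}^2+2L_{yy})<\frac43$, which is sharp. When $\Phi$ is convex-concave only over the domain of the regulariser, we obtain the last iterate rate for $\sigma\ell_\tau<\frac12$, and convergence with the sharp constant $\frac43$ for Lagrangians of nonsmooth convex programs.

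**Keywords.** saddle point problem, nonsmooth coupling, optimistic gradient, step size, last iterate, convergence rate

## 1 Introduction

Many minimax problems in machine learning and constrained optimisation have a coupling function that is neither bilinear nor smooth. Lagrangians with nonsmooth constraints and worst-group hinge losses are typical instances. For such problems Boţ, Csetnek and Sedlmayer [4] proposed *OGAProx*, which alternates an optimistic gradient step in the smooth variable with a proximal step in the nonsmooth one. For constant step sizes they proved weak convergence and an ergodic rate under the condition
$$\sigma(\tau L_{yx}^2+2L_{yy})<1,\tag{1}$$
where $L_{yx}$ and $L_{yy}$ are Lipschitz constants of $\nabla_y\Phi$. Ouyang [14] added ergodic rates for the function values under the same condition. The scheme is related to the primal-dual algorithm of Hamedani and Aybat [9], and for Lagrangians it is a reformulation of the virtual queue method of Yu and Neely [17].

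More is known for a bilinear coupling $\langle Bx,y\rangle$, where OGAProx becomes the *Primal-Dual Hybrid Gradient Method* (PDHG) [7]. Under (1) this is a preconditioned proximal point method [11], which gives a rate for the last iterate. Moreover, (1) can be relaxed to the sharp bound $\tau\sigma\|B\|^2<\frac43$, see [10, 12, 2]. Other extrapolation parameters are treated in [2, 16], and nonergodic estimates for related bilinear schemes in [1]. These analyses use the linearity of $B$. For instance, [2] applies $B$ to linear combinations of increments, a step with no counterpart for a Lipschitz map.

For optimistic methods with a monotone Lipschitz forward operator, the step size bound of Malitsky and Tam [13] cannot be improved [15]. Last iterate rates for such variational inequalities are given in [6]. They do not cover OGAProx, whose explicit and implicit parts are not separately monotone.

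We ask a finer question than that of the best constant in (1):

*Given the coupling function, for which step sizes does OGAProx converge regardless of the regularisers?*

We show that the threshold is the step size at which cycles of length two appear, and that it is described by a joint convexity property of $\Phi$. As in [2], we compare neighbouring iterates with each other. The new ingredient is to evaluate $\Phi$ at the midpoint $\frac12(x_{k-1}+x_{k+1})$, a point that the algorithm does not compute. This yields an inequality in which the nonsmooth variable telescopes exactly. To our knowledge, neither convergence beyond (1) and its boundary nor a last iterate rate was known for OGAProx with a nonlinear, merely convex-concave coupling.

After fixing the setting, we collect basic facts in Section 2. Section 3 determines the threshold. Section 4 treats coupling functions that are convex-concave only on part of the space, and Section 5 contains examples.

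### 1.1 Problem description

Let $\mathcal H,\mathcal G$ be real Hilbert spaces and let $X\subseteq\mathcal H$, $Y\subseteq\mathcal G$ be nonempty and convex. The coupling function $\Phi:\mathcal H\times\mathcal G\to\mathbb R\cup\{+\infty\}$ has domain $X\times\mathcal G$ and the following properties:

- $\Phi(\cdot,y)$ is convex and lower semicontinuous for every $y\in Y$;
- $\Phi(x,\cdot)$ is concave and Fréchet differentiable for every $x\in X$;
- for all $(x,y),(x',y')\in X\times Y$,
$$\|\nabla_y\Phi(x,y)-\nabla_y\Phi(x',y')\|\le L_{yx}\|x-x'\|+L_{yy}\|y-y'\|.\tag{2}$$

We study the problems
$$\min_{x\in\mathcal H}\max_{y\in\mathcal G}\ \Psi(x,y):=f(x)+\Phi(x,y)-g(y),\tag{3}$$
where $f$ and $g$ are proper, convex and lower semicontinuous and $\operatorname{dom}g\subseteq Y$. Put $Z:=(X\cap\operatorname{dom}f)\times\operatorname{dom}g$. We call the pair $(f,g)$ *admissible* if (3) has a saddle point, that is, a point $z^*=(x^*,y^*)\in Z$ with $\Psi(x^*,y)\le\Psi(x,y^*)$ for all $(x,y)\in Z$.

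In [4] the function $f$ is part of the coupling and $Y=\operatorname{dom}g$. To allow *every* regulariser, including $g=0$, we need $Y=\mathcal G$. We call this the *unrestricted setting*, and the case of a general $Y$ the *restricted setting*.

**Definition 1.** For $\tau>0$, let $\ell_\tau$ be the smallest $\ell\ge0$ such that
$$(x,y)\mapsto\Phi(x,y)+\frac1\tau\|x\|^2+\frac\ell2\|y\|^2$$
is convex on $X\times Y$.

Proposition 2 will show that $\ell_\tau\le L_{yy}+\frac\tau2L_{yx}^2$. Thus (1) implies $\sigma\ell_\tau<\frac12$.

### 1.2 Algorithm

For $\tau,\sigma>0$ and $k\ge0$, OGAProx with constant parameters reads
$$\begin{cases}y_{k+1}=\operatorname{prox}_{\sigma g}\big(y_k+\sigma[2\nabla_y\Phi(x_k,y_k)-\nabla_y\Phi(x_{k-1},y_{k-1})]\big),\\ x_{k+1}=\operatorname{prox}_{\tau(f+\Phi(\cdot,y_{k+1}))}(x_k).\end{cases}\tag{4}$$
We write $z_k=(x_k,y_k)$ and allow any $z_{-1},z_0\in Z$. The convention $z_{-1}=z_0$ of [4] is discussed in Remark 9.

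The ergodic iterates are $(\bar x_K,\bar y_K):=\frac1K\sum_{k=1}^Kz_k$. The *residual* at a point $(x,y)\in Z$ is
$$R(x,y):=\inf\Big\{\sqrt{\tau\|p\|^2+\sigma\|p'\|^2}\ :\ p\in\partial[\Psi(\cdot,y)](x),\ p'\in\partial[-\Psi(x,\cdot)](y)\Big\}.$$
For a saddle point $z^*$ we put
$$D^2:=\sum_{i=-1}^0\Big(\frac1\tau\|x_i-x^*\|^2+\frac1\sigma\|y_i-y^*\|^2\Big).$$

### 1.3 Contribution

Our results are the following.

1. In the unrestricted setting the threshold for $\sigma$ is $\frac2{3\ell_\tau}$, for every coupling function and every $\tau$.
   - If $\sigma\ell_\tau<\frac23$, then for all admissible regularisers we have weak convergence, an ergodic gap of order $\mathcal O(1/K)$ and $R(z_K)=o(1/\sqrt K)$ (Theorem 6).
   - If $\sigma\ell_\tau>\frac23$, then for some admissible regularisers there is a cycle of length two (Theorem 8).
2. In the restricted setting we prove:
   - weak convergence and the ergodic rate if $\sigma(\frac34\tau L_{yx}^2+2L_{yy})<1$, which is sharp for $L_{yy}=0$ (Theorem 11);
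   - all conclusions of Theorem 6 if $\sigma\ell_\tau<\frac12$, and hence under the hypotheses of the convex-concave theorem of [4] (Theorem 12).

We do not classify the boundary case $\sigma\ell_\tau=\frac23$, where convergence can fail (Section 5.1). In the restricted setting we locate the threshold between $\frac1{2\ell_\tau}$ and $\frac2{3\ell_\tau}$, but do not determine it for every $\Phi$.

## 2 Preliminaries

We use standard convex analysis as presented in [3], together with two facts about sequences.

- *Opial's lemma* [3]. Let $S$ be a nonempty subset of a Hilbert space. If $\|z_k-z\|$ converges for every $z\in S$ and all weak sequential cluster points of $(z_k)$ lie in $S$, then $(z_k)$ converges weakly to a point of $S$.
- *Monotone summable sequences* (see e.g. [8]). If $(t_k)_{k\ge1}$ is nonnegative, nonincreasing and summable, then $Kt_K\le\sum_kt_k$ and $Kt_K\to0$.

The next result bounds $\ell_\tau$ and turns its definition into a lower model of $\Phi$.

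**Proposition 2.**

(i) *If $\Phi(\cdot,y)-\frac\mu2\|\cdot\|^2$ is convex for some $\mu\ge0$ and all $y\in Y$, then*
$$\ell_\tau\le L_{yy}+\frac{\tau L_{yx}^2}{2+\tau\mu}.$$

(ii) *Let $\ell\ge\ell_\tau$, let $(x,y),(x',y')\in X\times Y$ and let $p\in\partial[\Phi(\cdot,y)](x)$. Then*
$$\Phi(x',y')\ge\Phi(x,y)+\langle p,x'-x\rangle+\langle\nabla_y\Phi(x,y),y'-y\rangle-\frac1\tau\|x'-x\|^2-\frac\ell2\|y'-y\|^2.$$

*Proof.* Integrating (2) along $[y,y']$ gives
$$\Phi(x',y')\ge\Phi(x',y)+\langle\nabla_y\Phi(x,y),y'-y\rangle-L_{yx}\|x'-x\|\|y'-y\|-\frac{L_{yy}}2\|y'-y\|^2.\tag{5}$$

(i) Let $(x,y)=\sum_i\omega_i(x^i,y^i)$ be a convex combination in $X\times Y$. Put $S_x=\sum_i\omega_i\|x^i-x\|^2$ and $S_y=\sum_i\omega_i\|y^i-y\|^2$. We average (5) over $(x',y')=(x^i,y^i)$. The linear terms cancel, and we obtain
$$\sum_i\omega_i\Phi(x^i,y^i)-\Phi(x,y)+\frac1\tau S_x+\frac\ell2S_y\ge\Big(\frac1\tau+\frac\mu2\Big)S_x-L_{yx}\sqrt{S_xS_y}+\frac{\ell-L_{yy}}2S_y.$$
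The left-hand side is the Jensen gap of the function in Definition 1. The right-hand side is a perfect square when $\ell$ equals the claimed bound.

(ii) Write $z=(x,y)$ and $z'=(x',y')$. The function $\Theta(z')=\Phi(z')+\frac1\tau\|x'-x\|^2+\frac\ell2\|y'-y\|^2$ is convex on $X\times Y$. For $t\in(0,1]$, inequality (5) and the subgradient inequality therefore yield
$$\Theta(z')-\Theta(z)\ge\frac{\Theta(z+t(z'-z))-\Theta(z)}t\ge\langle p,x'-x\rangle+\langle\nabla_y\Phi(z),y'-y\rangle-\mathcal O(t).$$
Letting $t\downarrow0$ proves the claim. ∎

Two reductions will simplify the notation. First, the substitution $x=\sqrt\tau\,\tilde x$, $y=\sqrt\sigma\,\tilde y$ turns (4) into the same scheme with unit step sizes and preserves $R$ and $D$. It replaces $L_{yx}$, $L_{yy}$ and $\ell_\tau$ by
$$a:=\sqrt{\tau\sigma}\,L_{yx},\qquad b:=\sigma L_{yy}\qquad\text{and}\qquad\sigma\ell_\tau.$$
*All remaining proofs are written in these variables.* We denote by $\beta$ an upper bound for $\sigma\ell_\tau$. The letter $C$ stands for constants that depend only on $a$, $b$ and $\beta$ and may change from line to line.

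Secondly, $f+\Phi$ satisfies our assumptions with $X\cap\operatorname{dom}f$ in place of $X$, and adding $f$ does not increase $\ell_\tau$. *In the convergence proofs we may therefore take $f=0$.*

## 3 Unrestricted setting

Fix admissible regularisers and a saddle point $z^*$. With $G_k:=\nabla_y\Phi(z_k)$, define for $k\ge0$
$$u_k:=x_k-x_{k-1},\quad v_k:=y_k-y_{k-1},\quad q_k:=G_k-G_{k-1},\quad\Delta_k:=\|u_k\|^2+\|v_k\|^2,$$
and for $k\ge1$
$$s_k:=q_k-q_{k-1},\qquad r_k:=v_k+s_k,\qquad n_k:=G_{k-1}+q_{k-1}-v_k=G_k-r_k.$$
By (2) we have $\|q_k\|\le a\|u_k\|+b\|v_k\|$. For $k\ge1$ the optimality conditions in (4) are
$$-u_k\in\partial[\Phi(\cdot,y_k)](x_k)\qquad\text{and}\qquad n_k\in\partial g(y_k).$$
Hence $-r_k\in\partial[-\Psi(x_k,\cdot)](y_k)$. Consequently, for $k\geq 1$ and $(x,y)\in Z$,
$$R(z_k)^2\le\|u_k\|^2+\|r_k\|^2\le C(\Delta_{k-1}+\Delta_k),\tag{6}$$
$$\Psi(x_k,y)-\Psi(x,y_k)\le\langle u_k,x-x_k\rangle+\langle r_k,y-y_k\rangle.\tag{7}$$

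In [4], condition (1) arises from estimating $\langle q_k,v_{k+1}\rangle$ by the Cauchy–Schwarz inequality. The following assumption isolates what is needed of such an estimate.

**Assumption 1.** There are $\delta\in(0,1]$, depending only on $a,b,\beta$, and real numbers $(P_k)_{k\ge2}$ such that for all $k\ge2$ and $y\in Y$
$$\langle q_k,v_{k+1}\rangle\le P_k-P_{k+1}+\frac{1-\delta}2\Delta_{k+1},\tag{8}$$
$$\langle q_k,y-y_k\rangle\le P_k+\frac{1-\delta}2\|y-y_k\|^2,\tag{9}$$
$$P_k\le C(\Delta_{k-1}+\Delta_k+\Delta_{k+1}).\tag{10}$$

### 3.1 Preliminary considerations

The results of this subsection hold for an arbitrary $Y$. We introduce the affine functions
$$\lambda_k(y):=\Phi(z_k)+\langle G_k,y-y_k\rangle,\qquad A_k(y):=\lambda_{k-1}(y)-\lambda_k(y)-\frac12\|u_k\|^2.$$
With $\alpha_k:=A_k(y_k)$ we have $A_k(y)=\alpha_k-\langle q_k,y-y_k\rangle$.

**Lemma 3 (midpoint inequality).** *For all $k\ge1$, $y\in Y$ and $t\in(0,1]$,*
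$$A_{k+1}(y)\le A_k(y)+\beta\|y-y_k\|^2,\tag{11}$$
$$A_k(y)\ge\Big(\frac12-t\Big)\|u_k\|^2-\frac\beta{2t}\|y-y_k\|^2,\tag{12}$$
$$\alpha_k\ge\frac12\|u_k\|^2,\qquad\alpha_{k+1}\le C(\Delta_k+\Delta_{k+1}).\tag{13}$$

*Proof.* Concavity gives $\Phi(x_j,y)\le\lambda_j(y)$ for all $j$. Proposition 2(ii) gives, for $x\in X$,
$$\Phi(x,y)\ge\lambda_k(y)-\langle u_k,x-x_k\rangle-\|x-x_k\|^2-\frac\beta2\|y-y_k\|^2.\tag{14}$$

Take $x=\frac12(x_{k-1}+x_{k+1})$, so that $x-x_k=\frac12(u_{k+1}-u_k)$. By convexity of $\Phi(\cdot,y)$,
$$\lambda_{k-1}(y)+\lambda_{k+1}(y)\ge2\Phi(x,y)\ge2\lambda_k(y)+\frac12\|u_k\|^2-\frac12\|u_{k+1}\|^2-\beta\|y-y_k\|^2.$$
This is (11).

For $x=tx_{k-1}+(1-t)x_k$ the same reasoning gives
$$t\lambda_{k-1}(y)+(1-t)\lambda_k(y)\ge\lambda_k(y)+t(1-t)\|u_k\|^2-\frac\beta2\|y-y_k\|^2,$$
which is (12). Taking $y=y_k$ and $t\downarrow0$ in (12) proves the first part of (13). Finally, (14) at $(x,y)=z_{k+1}$ reads
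$$\alpha_{k+1}\le\langle u_k,u_{k+1}\rangle+\frac12\|u_{k+1}\|^2+\frac\beta2\|v_{k+1}\|^2,$$
which gives the second part. ∎

The next statement follows the telescoping argument of [4, 9, 13], with Assumption 1 in place of (1).

**Proposition 4.** *Under Assumption 1 the sequence $(z_k)$ converges weakly to a saddle point, and*
$$\sup_k\|z_k-z^*\|^2+\sum_{k\ge0}\Delta_k\le CD^2.\tag{15}$$
*Moreover, for all $z=(x,y)\in Z$ and $K\ge1$,*
$$\Psi(\bar x_K,y)-\Psi(x,\bar y_K)\le\frac CK\big(D^2+\|z-z^*\|^2\big).$$

*Proof.* We first bound the initial steps. With $G^*=\nabla_y\Phi(z^*)$ we have $y^*=\operatorname{prox}_g(y^*+G^*)$, so
$$\|y_{k+1}-y^*\|\le\|y_k-y^*\|+2\|G_k-G^*\|+\|G_{k-1}-G^*\|.$$
By (2) and $\Phi(x_{k+1},y^*)\ge\Phi(x^*,y^*)$,
$$\langle x_k-x_{k+1},x_{k+1}-x^*\rangle\ge\Phi(x_{k+1},y_{k+1})-\Phi(x^*,y_{k+1})\ge-a\|x_{k+1}-x^*\|\|y_{k+1}-y^*\|.$$
Hence $\|x_{k+1}-x^*\|\le\|x_k-x^*\|+a\|y_{k+1}-y^*\|$. It follows that $\|z_k-z^*\|\le CD$ for $k\le3$, and (10) gives $P_2\le CD^2$.

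For $k\ge2$ put
$$V_k(z):=\frac12\|z_k-z\|^2-\langle q_k,y-y_k\rangle+P_k.$$
By (9) we have $V_k(z)\ge\frac\delta2\|z_k-z\|^2$ and $P_k\ge0$. The right-hand side of (7) at the index $k+1$ equals
$$V_k(z)-V_{k+1}(z)-P_k+P_{k+1}-\frac12\Delta_{k+1}+\langle q_k,v_{k+1}\rangle.$$
Thus (8) yields
$$\Psi(x_{k+1},y)-\Psi(x,y_{k+1})+\frac\delta2\Delta_{k+1}\le V_k(z)-V_{k+1}(z)\qquad\forall k\ge2.\tag{16}$$
Summing (16) for $z=z^*$ proves (15).

For general $z$, both $V_2(z)$ and the right-hand sides of (7) for $k=1,2$ are at most $C(D^2+\|z-z^*\|^2)$. Summation and Jensen's inequality give the ergodic estimate.

If $z$ is any saddle point, then $V_k(z)$ converges by (16). Since $q_k\to0$ and $P_k\to0$, the sequence $\|z_k-z\|$ converges too. For fixed $(x,y)\in Z$, the right-hand side of (7) tends to zero, while the left-hand side is a proper, convex and lower semicontinuous function of $z_k$. Every weak cluster point is therefore a saddle point, and Opial's lemma applies. ∎

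### 3.2 Fulfilment of the assumption

When $Y=\mathcal G$, we can optimise Lemma 3 over $y$. This leads to a nonincreasing quantity that does not involve the saddle point.

**Proposition 5.** *Let $Y=\mathcal G$ and $0<\beta<\frac23$, and put $\kappa:=\frac3{4\beta}-\frac98>0$. For $k\ge1$ define*
$$W_k:=3\alpha_k-\|q_k\|^2+\|v_{k+1}-q_k\|^2+\frac12\|r_k\|^2+\frac14\|v_{k+1}-r_k\|^2.$$
*Then for all $k\ge2$*
$$W_k+\kappa\|s_k\|^2\le W_{k-1},\tag{17}$$
$$\max\Big\{\frac18\|q_k\|^2,\ \frac16\big(\|u_k\|^2+\|r_k\|^2\big)\Big\}\le W_k\le C(\Delta_{k-1}+\Delta_k+\Delta_{k+1}).\tag{18}$$
*Furthermore, Assumption 1 holds with $\delta=\frac12$.*

*Proof.* Inequality (12) with $t=\frac12$ and $y=y_k+\frac1{2\beta}q_k$ gives
$$\alpha_k\ge\frac1{4\beta}\|q_k\|^2\ge\frac38\|q_k\|^2.$$
Hence $W_k\ge\frac13\alpha_k+\frac12\|r_k\|^2$. Together with (13) and (2), this proves (18).

Let $k\ge2$. Inequality (11) at the index $k-1$ with $y=y_{k-1}-\frac1{2\beta}s_k$ gives
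$$\alpha_k+\langle q_k,v_k\rangle+\frac1{4\beta}\|s_k\|^2\le\alpha_{k-1}.\tag{19}$$
We abbreviate
$$q=q_k,\quad s=s_k,\quad v=v_k,\quad d=v_{k+1}-v_k,\quad h=v_k-r_{k-1}.$$
Then $n_{k+1}-n_k=q+s-d$ and $n_k-n_{k-1}=q-s-h$. By monotonicity of $\partial g$,
$$\begin{aligned}0\le M_k&:=\langle n_{k+1}-n_k,y_{k+1}-y_k\rangle+\tfrac12\langle n_{k+1}-n_{k-1},y_{k+1}-y_{k-1}\rangle\\&=\langle q+s-d,v+d\rangle+\tfrac12\langle2q-d-h,2v+d\rangle\\&=3\langle q,v\rangle+2\langle q,d\rangle+\langle v,s-2d-h\rangle+\langle s,d\rangle-\tfrac32\|d\|^2-\tfrac12\langle h,d\rangle.\end{aligned}$$
For $F_k:=W_k-3\alpha_k$ we have
$$\begin{aligned}F_k&=\|v+d\|^2-2\langle q,v+d\rangle+\tfrac12\|v+s\|^2+\tfrac14\|d-s\|^2,\\F_{k-1}&=\|v\|^2-2\langle q-s,v\rangle+\tfrac12\|v-h\|^2+\tfrac14\|h\|^2,\end{aligned}$$
and so
$$F_{k-1}-F_k=2\langle q,d\rangle+\langle v,s-2d-h\rangle+\tfrac12\langle s,d\rangle-\tfrac54\|d\|^2-\tfrac34\|s\|^2+\tfrac34\|h\|^2.$$
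Comparing the two expansions gives the identity
$$F_{k-1}-F_k+3\langle q,v\rangle+\tfrac98\|s\|^2=M_k+\tfrac16\big\|d-\tfrac32s\big\|^2+\tfrac1{12}\|d+3h\|^2.$$
Its right-hand side is nonnegative. Combining this with three times (19) proves (17).

Finally, put $P_k:=\alpha_k+(8+\kappa^{-1})W_k$. Then (10) follows from (13) and (18). Since $P_k\ge\|q_k\|^2$, Young's inequality gives (9) with $\delta=\frac12$. By (19) and (17),
$$\begin{aligned}\langle q_k,v_{k+1}\rangle&=\langle q_{k+1},v_{k+1}\rangle-\langle s_{k+1},v_{k+1}\rangle\\&\le\alpha_k-\alpha_{k+1}+\|s_{k+1}\|^2+\tfrac14\|v_{k+1}\|^2\\&\le P_k-P_{k+1}+\tfrac14\Delta_{k+1},\end{aligned}$$
which is (8). ∎

### 3.3 Convergence results

We can now prove the two halves of the threshold. They are stated in the original variables.

**Theorem 6.** *Let $Y=\mathcal G$ and*
$$\sigma\ell_\tau<\frac23.$$
*This holds in particular if $\sigma(\tau L_{yx}^2+2L_{yy})<\frac43$. Then for every admissible pair $(f,g)$, every saddle point $z^*$ and all $z_{-1},z_0\in Z$:*

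(i) *the sequence $(z_k)$ converges weakly to a saddle point of (3);*

(ii) *for all $K\ge1$ and $(x,y)\in Z$,*
$$\Psi(\bar x_K,y)-\Psi(x,\bar y_K)\le\frac CK\Big(D^2+\frac1\tau\|x-x^*\|^2+\frac1\sigma\|y-y^*\|^2\Big);$$

(iii) *$R(z_K)\le CD/\sqrt K$ for all $K\ge1$, and $\sqrt K\,R(z_K)\to0$.*

*The constant $C$ depends only on $\tau\sigma L_{yx}^2$, $\sigma L_{yy}$ and a number $\beta\in(0,\frac23)$ with $\beta\ge\sigma\ell_\tau$.*

*Proof.* The sufficient condition comes from Proposition 2(i) with $\mu=0$. Statements (i) and (ii) follow from Propositions 4 and 5.

By (17), (18) and (15), the sequence $(W_k)_{k\ge2}$ is nonnegative and nonincreasing, with sum at most $CD^2$. Thus $W_K\le CD^2/K$ for $K\ge2$ and $KW_K\to0$. Now (iii) follows from (6) and (18). For $K=1$ it follows from (6) and (15). ∎

**Remark 7.** By (7), the same estimate shows that $\Psi(x_K,y)-\Psi(x,y_K)$ is bounded above by $o(1/\sqrt K)$, uniformly for $(x,y)$ in bounded subsets of $Z$.

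If $\Psi$ is strongly convex-strongly concave, then $\|z_K-z^*\|$ is at most a multiple of $R(z_K)$. By (iii), a fixed number of iterations then halves $D$. Since the initial pair is arbitrary, this argument can be repeated. Together with (15) it gives linear convergence in the whole range $\sigma\ell_\tau<\frac23$, without knowledge of the moduli.

The converse holds for every $Y$.

**Theorem 8.** *If $\sigma\ell_\tau>\frac23$, then there are an admissible pair $(f,g)$ and distinct points $z^+,z^-\in Z$ such that OGAProx with $z_{-1}=z^+$ and $z_0=z^-$ alternates between $z^-$ and $z^+$. Both $f$ and $g$ can be taken as the sum of a linear function and the indicator function of a segment.*

*Proof.* In the rescaled variables, $\Theta(x,y):=\Phi(x,y)+\|x\|^2+\frac13\|y\|^2$ is not convex on $X\times Y$. For $w\in\mathcal H$ and $y\in Y$ let
$$\varphi_w(y):=\min_{x\in\mathcal H}\big\{\Phi(x,y)+\|x-w\|^2\big\},$$
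and denote the unique minimiser by $x_w(y)$. The Fenchel–Moreau theorem, applied in $x$, gives
$$\Theta(x,y)=\sup_{w\in\mathcal H}\Big\{2\langle w,x\rangle-\|w\|^2+\varphi_w(y)+\tfrac13\|y\|^2\Big\}.$$
Hence there is a $w$ for which $\varphi_w+\frac13\|\cdot\|^2$ is not convex on $Y$.

Put $G(y):=\nabla_y\Phi(x_w(y),y)$. Concavity of $\Phi(x_w(y),\cdot)$ implies
$$\varphi_w(y')\le\varphi_w(y)+\langle G(y),y'-y\rangle\qquad\forall y,y'\in Y.$$
So $\varphi_w$ is concave with supergradient selection $G$, and therefore
$$\varphi_w(y')-\varphi_w(y)=\int_0^1\langle G(y+t(y'-y)),y'-y\rangle\,dt.$$
If $G+\frac23\operatorname{Id}$ were monotone on $Y$, this formula would make $\varphi_w+\frac13\|\cdot\|^2$ convex along every segment. Thus there are $y^+,y^-\in Y$ such that, with $G^\pm:=G(y^\pm)$,
$$\langle G^--G^+,y^+-y^-\rangle>\tfrac23\|y^+-y^-\|^2.\tag{20}$$
In particular $y^+\ne y^-$. Let $x^\pm:=x_w(y^\pm)$ and $z^\pm:=(x^\pm,y^\pm)$, and define
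$$f(x):=\langle x^++x^--2w,x\rangle+\delta_{[x^-,x^+]}(x),\qquad g(y):=\tfrac12\langle G^++G^-,y\rangle+\delta_{[y^-,y^+]}(y),$$
where $\delta_S$ is the indicator function of $S$. The set $Z$ is a product of compact segments, so the pair is admissible by the minimax theorem.

Suppose that $z_{k-1}=z^+$ and $z_k=z^-$. Then $y_{k+1}$ is the projection of $y^-+\frac32(G^--G^+)$ onto $[y^-,y^+]$, which is $y^+$ by (20). Since $2(w-x^+)\in\partial[\Phi(\cdot,y^+)](x^+)$, we have
$$x^--x^+\in\partial[f+\Phi(\cdot,y^+)](x^+),$$
and so $x_{k+1}=x^+$. The construction is symmetric in $+$ and $-$, which completes the proof. ∎

**Remark 9.** The cycle can also be reached under the convention $z_{-1}=z_0$, if we append to $y$ a real variable $t$ on which $\Phi$ does not depend. This leaves $\ell_\tau$ unchanged. In the rescaled variables, put $n:=y^--y^++\frac12(G^--G^+)$, choose $M>1+\|n\|\|y^+-y^-\|$ and let
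$$\tilde g(y,t):=g(y)+\max\big\{|t|,\ 1+\langle n,y-y^+\rangle+M(t-1)\big\}.$$
Saddle points are obtained from the previous ones by setting $t=0$. Moreover,
$$(y^--y^++G^-,M)\in\partial\tilde g(y^+,1),\qquad\partial g(y^\pm)\times[-1,1]\subseteq\partial\tilde g(y^\pm,0).$$
Starting from $z_{-1}=z_0=(x^-,y^-,M+1)$, the iterates are therefore $(x^+,y^+,1)$, $(x^-,y^-,0)$, $(x^+,y^+,0)$, and so on.

## 4 Restricted setting

Now let $Y$ be arbitrary. The test points used in Proposition 5 may lie outside $Y$, so we will apply Lemma 3 only at points known to belong to $Y$.

### 4.1 Fulfilment of the assumption

**Proposition 10.** *Assumption 1 holds if $\beta<\frac12$, and also if $\beta+\frac{a^2}4+b<1$.*

*Proof.* Inequality (11) with $y=y_{k+1}$, and inequality (12) with $t=\frac12$, read
$$\langle q_k,v_{k+1}\rangle\le\alpha_k-\alpha_{k+1}+\beta\|v_{k+1}\|^2,\qquad\langle q_k,y-y_k\rangle\le\alpha_k+\beta\|y-y_k\|^2.\tag{21}$$
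If $\beta<\frac12$, we take $P_k=\alpha_k$ and $\delta=1-2\beta$.

In the second case choose $\delta\in(0,1)$ with $\beta+\frac{a^2}{4(1-\delta)}+b\le1-\delta$. By (2) and Young's inequality,
$$\langle q_k,y-y_k\rangle\le(1-\delta)\|u_k\|^2+\frac b2\|v_k\|^2+\Big(\frac{a^2}{4(1-\delta)}+\frac b2\Big)\|y-y_k\|^2.\tag{22}$$
Define $2P_k:=\alpha_k+(1-\delta)\|u_k\|^2+\frac b2\|v_k\|^2$. Adding (22) to the second inequality in (21) gives (9). Adding (22) with $y=y_{k+1}$ to the first one gives
$$2\langle q_k,v_{k+1}\rangle\le2P_k-2P_{k+1}+(1-\delta)\|u_{k+1}\|^2+\Big(\beta+\frac{a^2}{4(1-\delta)}+b\Big)\|v_{k+1}\|^2,$$
which implies (8). In both cases (10) follows from (13). ∎

### 4.2 Convergence results

**Theorem 11.** *For arbitrary $Y$, statements (i) and (ii) of Theorem 6 hold if*
$$\sigma\Big(\frac34\tau L_{yx}^2+2L_{yy}\Big)<1,$$
*with $C$ depending only on $\tau\sigma L_{yx}^2$ and $\sigma L_{yy}$. For $L_{yy}=0$ the condition is $\tau\sigma L_{yx}^2<\frac43$.*

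*Proof.* By Proposition 2(i) we may take $\beta=\frac{a^2}2+b$. Then $\beta+\frac{a^2}4+b=\frac34a^2+2b<1$, and Propositions 10 and 4 apply. ∎

For the last iterate we test the midpoint inequality at a moving average of $(y_k)$. Its weights are chosen to undo the extrapolation $2G_k-G_{k-1}$.

**Theorem 12.** *For arbitrary $Y$, statements (i)–(iii) of Theorem 6 hold if $\sigma\ell_\tau\le\beta<\frac12$. In particular, they hold under (1).*

*Proof.* Propositions 10 and 4 give (i), (ii) and (15). To prove (iii), set $\eta_0:=y_1$, $\bar n_0:=n_1$ and $e_0:=0$, and for $k\ge1$
$$\eta_k:=\tfrac12(\eta_{k-1}+y_{k+1})\in Y,\qquad\bar n_k:=\tfrac12(\bar n_{k-1}+n_{k+1}),\qquad e_k:=\eta_k-\eta_{k-1}.$$
Then $y_{k+1}=\eta_k+e_k$ for $k\ge0$. For $k\ge1$ this gives
$$v_{k+1}=2e_k-e_{k-1},\qquad\eta_k-y_k=e_k-e_{k-1}.\tag{23}$$
In particular $\|e_k\|^2\le\frac12\|e_{k-1}\|^2+\frac12\|v_{k+1}\|^2$, so $\sum_k\|e_k\|^2\le CD^2$.

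By (23), for $k\ge1$,
$$2(G_k-e_k)-(G_{k-1}-e_{k-1})=n_{k+1}=2\bar n_k-\bar n_{k-1}.$$
Hence $G_k-e_k-\bar n_k=2^{-k}p$, where $p:=G_0-n_1=v_1-q_0$. Taking differences, we find
$$q_k=(e_k-e_{k-1})+(\bar n_k-\bar n_{k-1})-2^{-k}p.\tag{24}$$

The pair $(\eta_k,\bar n_k)$ is a convex combination $\sum_i\omega_{k,i}(y_i,n_i)$ of points in the graph of $\partial g$. As in the transportation formula of [5], monotonicity gives
$$\varepsilon_k:=\sum_i\omega_{k,i}\langle n_i,y_i\rangle-\langle\bar n_k,\eta_k\rangle=\frac12\sum_{i,j}\omega_{k,i}\omega_{k,j}\langle n_i-n_j,y_i-y_j\rangle\ge0.$$
We have $\varepsilon_0=0$, and the recursion for the averages yields
$$\varepsilon_k-\tfrac12\varepsilon_{k-1}=\tfrac14\langle n_{k+1}-\bar n_{k-1},y_{k+1}-\eta_{k-1}\rangle=\langle\bar n_k-\bar n_{k-1},e_k\rangle.$$
Together with (24) this implies
$$\langle q_k,e_k\rangle=\tfrac12\|e_k\|^2-\tfrac12\|e_{k-1}\|^2+\tfrac12\|e_k-e_{k-1}\|^2+\varepsilon_k-\tfrac12\varepsilon_{k-1}-2^{-k}\langle p,e_k\rangle.\tag{25}$$
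On the other hand, (11) at $y=\eta_k$ and (23) give
$$A_{k+1}(\eta_k)\le A_k(\eta_{k-1})-\langle q_k,e_k\rangle+\beta\|e_k-e_{k-1}\|^2.\tag{26}$$

Fix $C_0$, depending only on $a,b,\beta$, such that $|\langle p,e_k\rangle|\le C_0D^2$ for all $k$. Define
$$U_k:=A_{k+1}(\eta_k)+\tfrac12\|e_k\|^2+\varepsilon_k+2^{-k}C_0D^2.$$
Since $\beta<\frac12$, inserting (25) into (26) shows that
$$U_k+\tfrac12\varepsilon_{k-1}\le U_{k-1}\qquad\forall k\ge1.\tag{27}$$
Inequality (12) with a fixed $t\in(\beta,\frac12)$ shows that
$$U_k\ge\Big(\frac12-t\Big)\|u_{k+1}\|^2+\frac12\Big(1-\frac\beta t\Big)\|e_k\|^2\ge0.\tag{28}$$

It remains to sum the $U_k$. For $k\ge1$, (13) gives
$$A_{k+1}(\eta_k)=\alpha_{k+1}+\langle q_{k+1},e_k\rangle\le C(\Delta_k+\Delta_{k+1}+\|e_k\|^2).$$
Also $\varepsilon_1=\frac14\langle n_2-n_1,v_2\rangle\le CD^2$. Thus $U_1\le CD^2$, and (27) yields $\sum_{k\ge1}\varepsilon_k\le2U_1$. Altogether $\sum_{k\ge1}U_k\le CD^2$.

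As $(U_k)$ is nonincreasing, we obtain $U_K\le CD^2/K$ and $KU_K\to0$. By (28) and (23) the same two statements hold for $\Delta_K$, the first indices being covered by (15). Now (6) proves (iii). ∎

## 5 Examples

The first example shows that the constants and the rate are sharp without any regulariser. The second applies the results to nonsmooth problems.

### 5.1 Quadratic problem

Let $\mathcal H=\mathcal G=\mathbb R$, $f=g=0$ and $\Phi(x,y)=L_{yx}xy-\frac{L_{yy}}2y^2$. A $2\times2$ determinant gives $\ell_\tau=L_{yy}+\frac\tau2L_{yx}^2$, so Proposition 2(i) is attained.

In the rescaled variables $\Phi(x,y)=axy-\frac b2y^2$, and (4) is a linear map of the state $(x_k,y_k,q_k)\in\mathbb R^3$. For $\xi\notin\{0,1\}$, the sequence $z_k=\xi^k\big(\frac{a\xi}{1-\xi},1\big)$ satisfies (4) exactly when
$$\chi(\xi):=\xi(\xi-1)^2+(2\xi-1)\big(a^2\xi+b(\xi-1)\big)=0.$$
Suppose that $a^2+2b\ge\frac43$. Then $\chi(-1)=3(a^2+2b)-4\ge0$, so $\chi$ has a root $\xi\le-1$. The states with a convergent orbit therefore form a proper invariant subspace of $\mathbb R^3$.

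If this subspace contained the plane $\{q=0\}$, the two would coincide and the plane would be invariant. However, $q_0=0$ leads to
$$q_1=-a^2y_0-(a^2+b)(ax_0-by_0),$$
which does not vanish identically. Thus, whenever $\sigma(\tau L_{yx}^2+2L_{yy})\ge\frac43$, OGAProx fails to converge from some $z_{-1}=z_0$. The constant $\frac43$ in Theorem 6 is therefore sharp for every nonzero pair $(L_{yx},L_{yy})$, and the condition of Theorem 11 is sharp for $L_{yy}=0$.

For the rate, take $b=0$, $a^2=\frac1{K+1}$ and $z_{-1}=z_0=(1,0)$. Then $q_k=-a^2y_k$ for all $k\ge0$, so
$$x_{k+1}=(1-a^2)(x_k-ay_k),\qquad y_{k+1}=ax_k+(1-a^2)y_k.$$
This gives $x_k^2+(1-a^2)y_k^2=(1-a^2)^k$, and hence
$$R(z_K)^2=a^2\|z_K\|^2\ge a^2(1-a^2)^K\ge\frac1{3(K+1)}.$$
Since $D^2=2$, the order of the uniform bound in Theorem 6(iii) cannot be improved. This is the usual slow rotation example for primal-dual methods.

### 5.2 Convex programs with nonsmooth constraints

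Let $c:\mathcal H\to\mathbb R^m$ be $L$-Lipschitz with convex components. We minimise $f$ subject to $c(x)\le0$, and assume that the Lagrangian has a saddle point.

The Lagrangian coupling $\Phi(x,y)=\langle y,c(x)\rangle$ fits the restricted setting with $Y=\mathbb R^m_+$, $g=\delta_Y$, $L_{yx}=L$ and $L_{yy}=0$. Theorem 11 gives convergence for
$$\tau\sigma L^2<\frac43.$$
Nonlinear nonsmooth constraints thus admit the same step size range as linear ones, which improves the constant $1$ of [4, 17]. With $Y$ the probability simplex, the same bound applies to the minimax group fairness model of [4].

For $\rho>0$, the augmented Lagrangian coupling
$$\Phi(x,y)=\frac1{2\rho}\Big(\big\|[y+\rho c(x)]_+\big\|^2-\|y\|^2\Big)$$
fits the unrestricted setting. Here $\nabla_y\Phi(x,y)=\max\{c(x),-y/\rho\}$ componentwise, so $L_{yx}=L$ and $L_{yy}=1/\rho$. Condition (1) requires $\sigma<(\tau L^2+2/\rho)^{-1}$, a bound that tends to zero as $\tau$ grows.

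However, $\Phi+\frac1{2\rho}\|y\|^2$ is jointly convex, and $\Phi(x,y)=-\frac1{2\rho}\|y\|^2$ for $y\le-\rho c(x)$. Hence $\ell_\tau=1/\rho$ for every $\tau>0$. By Theorems 6 and 8 the threshold is $\sigma=\frac{2\rho}3$, independently of $\tau$ and $L$.
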